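# Ranking with submodular functions on the fly, without the extra matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum submodular ranking (MSR), one sequence of items serves many submodular demands, each of which reads only part of it. Zhang, Tatti and Gionis solve the item-arriving version by encoding the positions as one additional matroid. This gives the ratio 5.828 without side constraints, and $4(p+1)$ under $p$ matroids. We replace the additional matroid by prices. When demands read prefixes of arbitrary lengths up to $k$, we obtain a deterministic one-pass $(2+\varepsilon)$-approximation that stores $O_\varepsilon(k)$ items. The factor 2 is optimal. We also obtain the ratio $3.146\ldots+\varepsilon$ under one matroid, and $4p+\varepsilon$ under $p$ matroids. For these two results the memory is linear in $k$ when there are boundedly many types of positions, and quasi-polynomial in $k$ for arbitrary prefixes.

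## 1 Introduction

A page of search results is read by many users, who differ in their interests and in their patience. The *maximum submodular ranking* (MSR) problem [2] describes each user by a non-decreasing submodular function and a budget, which is the length of the prefix that the user reads. The task is to order items so that the total utility is as large as possible.

Zhang, Tatti and Gionis [1] introduced the *item-arriving* model, where items are seen once and only a few can be stored. They also allow arbitrary sets of positions in place of prefixes, and $p$ matroid constraints on the chosen items. Their reduction turns this problem into submodular maximization under $p+1$ matroids, or under a bipartite matching constraint when $p=0$.

Better algorithms for the target problem cannot remove the cost of this reduction. Selecting $k$ items from a stream admits the ratio $2+\varepsilon$ [10], whereas semi-streaming submodular matching admits no ratio below 3.869 [7]. We show that ranking admits the same ratio as selection.

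Our contributions are the following.

- For item-arriving MSR with arbitrary budgets, we give a deterministic $(2+\varepsilon)$-approximation whose memory is linear in the largest budget. This closes the gap between the bounds 2 and 5.828 in [1] for prefix demands.
- Under one matroid we lower the ratio from 8 in [1], or 5.828 through [8], to $3.146\ldots+\varepsilon$. Under $p\ge2$ matroids we lower it from $4(p+1)$ to $4p+\varepsilon$. These results allow arbitrary sets of positions, with memory that depends on the number of position types.
- Both results come from one method. A position is priced by how far the algorithm's use of such positions runs ahead of the optimum's. The progress of the optimum is unknown, but a search tree of size independent of $k$ can follow it.

Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 states the results and reduces them to a selection problem, which Section 5 solves. Section 6 concludes. Deferred proofs are in the appendix.

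## 2 Related work

**Submodularity for sequences.** MSR was defined in [2]. Asadpour et al. [3] give an offline $e/(e-1)$-approximation for sums of submodular functions of prefixes. The only streaming guarantees for MSR that we know come from the reduction in [1].

**Matching and matroid intersection.** The ratios in [1] rest on the $(3+2\sqrt2)$-approximation for matchings [6] and the $4p$-approximation for $p$ matroids [4, 5]. Hajiaghayi et al. [7] improve the former to 3.916 with memory near-linear in the number of vertices, and to about 5.282 with memory linear in the matching size. The ratio $3+2\sqrt2+\varepsilon$ holds for any two matroids [8]. Ratios below $4p$ are also known when all but one of the matroids are partition matroids [9], so our bound for $p\ge2$ is of interest only for general matroids.

**Constrained submodular maximization.** With near-linear memory, the optimal one-pass ratio is 2 for a cardinality constraint [10, 11] or a knapsack [13], and $3.146\ldots$ for a matroid [12, 13]. With memory exponential in the rank, $2+\varepsilon$ is achievable for one matroid [14] and for several [15]. The point of our results is to avoid such memory.

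**Borrowed techniques.** We use item–position pairs as in [1], the shifting technique of [21], and parallel guesses of the optimum as in [10]. Our matroid thresholds adapt the exchange rule of [4, 5] and the exponential averaging of [16]. The latter is combined with fractional insertions as in [12], and with matroid unions in the spirit of the water levels of [17]. Guessing substitutes for a few optimal elements follows [14, 15], with a filter modelled on the representative sets of [18]. Quadratic potentials for prices are standard in queueing control [20]. A bounded family of parallel histories also appears in [13].

## 3 Problem definition

**Submodularity.** All utility functions are normalized, non-decreasing and submodular, and are given by value oracles. We write $f(A\mid S)=f(A\cup S)-f(S)$. We often use the following consequence of submodularity.

> **(F)** Order a set $S$, and assign to each element its marginal gain over its predecessors. Then every subset of $S$ has value at least the sum of its assigned gains.

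**Matroids.** Given $p\ge0$ matroids by independence oracles, we call a set *independent* if it is independent in all of them. Loops are discarded on arrival.

**Problem 3.1 (Item-arriving MSR, MSR-I$p$ [1]).** We are given functions $f_1,\dots,f_m$ and $p$ matroids on a set $V$ of $n$ items, and a set $R_i$ of positions for each $f_i$. The items arrive in an arbitrary fixed order. After one pass, output a sequence $\pi$ of distinct items that form an independent set, so as to maximize $\sum_i f_i(\pi[R_i])$. Here $\pi[R_i]$ is the set of items at positions in $R_i$, and positions may be left empty.

Let $k=|\bigcup_iR_i|$. Two of these $k$ positions have the same *type* if they belong to the same sets $R_i$. The original MSR objective has *prefix budgets*, that is, $R_i=\{1,\dots,k_i\}$. As in [1], memory is measured in stored items.

**Problem 3.2 (Selection with capacities).** Elements arrive in a stream, and each belongs to one of $d$ classes. Class $j$ has an integer capacity $b_j\ge1$, and $k=\sum_jb_j$. Given a function $g$ and $p$ matroids, maximize $g(S)$ over independent sets $S$ with at most $b_j$ elements of each class $j$.

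A $c$-approximation has expected value at least $\mathrm{OPT}/c$. Let $\rho=3.146\ldots$ be the larger root of $e^{\rho-2}=\rho$, and put
$$\rho_0=2,\qquad \rho_1=\rho,\qquad \rho_p=4p\quad(p\ge2).$$
In bounds on memory and time, $p$ and $\varepsilon$ are constants.

## 4 Item-arriving MSR

Table 1 compares our ratios with those obtained through the reduction.

| Matroids | In [1] | Reduction with other algorithms | This paper | Lower bound, near-linear memory |
|---|---|---|---|---|
| none | 5.828 | 5.282, or 3.916 with more memory [7] | $2$ | $2$ [11] |
| one | 8 | 5.828 [8] | $3.146\ldots$ | $3.146\ldots$ [13] |
| $p\ge2$ | $4(p+1)$ | – | $4p$ | – |

*Table 1: One-pass ratios, up to an additive $\varepsilon$. The scope and memory of our results are stated below.*

**Theorem 4.1.** *For every $\varepsilon>0$, MSR-I with prefix budgets and no matroid constraint has a deterministic one-pass $(2+\varepsilon)$-approximation. It stores $O(k)$ items, runs in polynomial time, and queries each $f_i$ only $O(1)$ times per arrival.*

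**Theorem 4.2.** *For every $p\ge1$ and $\varepsilon>0$, MSR-I$p$ with $d$ position types has a randomized one-pass $(\rho_p+\varepsilon)$-approximation that stores $2^{O(d^4)}k$ items.*

**Corollary 4.3.** *For prefix budgets, Theorem 4.2 holds with $d=O(1+\log\Delta)$, where $\Delta=\max_ik_i/\min_ik_i$. The memory is thus $O(k)$ for bounded $\Delta$, and always quasi-polynomial in $k$.*

**Remark 4.4.** A single demand with budget $k$ is a subset-selection problem. Without matroids, obtaining a $\frac12+\varepsilon$ fraction of the optimum then requires memory $\Omega(\varepsilon n/k^3)$ [11, Theorem 1.4]. With one matroid, no algorithm with $k\operatorname{polylog}n$ bits obtains a $\frac1\rho+\varepsilon$ fraction [13, Theorem 1.1]. Hence Theorem 4.1 is tight, and so is Theorem 4.2 for $p=1$ and bounded $d$.

The three results rest on the following theorem, proved in Section 5.

**Theorem 4.5.** *For every $p\ge0$ and $\varepsilon>0$, Problem 3.2 has a one-pass $(\rho_p+\varepsilon)$-approximation that stores $2^{O(d^4)}k$ elements. Its running time is $2^{O(d^4)}$ times a polynomial. For $p=0$ it is deterministic and makes $2^{O(d^4)}$ queries per arrival.*

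We first show that budgets can be shortened at a proportional cost.

**Lemma 4.6.** *Let $0<\eta\le1$. Replacing the prefix budgets $k_i$ by integers $k_i'\ge\eta k_i$ leaves an optimum of at least $\eta\,\mathrm{OPT}$.*

*Proof.* Draw $U$ uniformly from $[0,1)$. Keep the $t$-th item of an optimal sequence if $\lfloor U+\eta t\rfloor>\lfloor U+\eta(t-1)\rfloor$, and close the gaps. The kept items are independent. At most $\lceil\eta k_i\rceil\le k_i'$ of the first $k_i$ items are kept, so $f_i$ still receives all of them. Each item is kept with probability $\eta$, and (F) gives the claim. ∎

*Proof of Theorem 4.2 and Corollary 4.3.* Create one class for each type $j$, with capacity equal to the number of positions of that type. An arriving item $v$ produces the elements $(v,1),\dots,(v,d)$, which are parallel copies of $v$ in every matroid. The function
$$g(S)=\sum_i f_i\big(\{v:(v,j)\in S\text{ for some type }j\text{ contained in }R_i\}\big)$$
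is non-decreasing and submodular. Since $p\ge1$, an independent set uses each item at most once. Feasible sets therefore give feasible sequences of the same value, and conversely. Now apply Theorem 4.5.

For prefix budgets, group the budgets by the value of $\lfloor\log_{1+\varepsilon}k_i\rfloor$, and lower each to the smallest in its group. By Lemma 4.6 this loses at most a factor $1+\varepsilon$, and it leaves $O(1+\log\Delta)$ types. Restoring the budgets cannot decrease the value of the output. ∎

*Proof of Theorem 4.1.* For prefix budgets, the preceding proof also works when $p=0$: an item selected several times keeps only its earliest position, and no value is lost. This proves the theorem for bounded $\Delta$. We reduce the general case to that one.

Assume that $b=1/\varepsilon\ge4$ is an integer, and let $\lfloor\log_bk_i\rfloor$ be the *level* of $f_i$. For each residue modulo $b$, in parallel, delete the functions whose level has that residue. For some residue, the deleted functions contribute at most $\varepsilon\,\mathrm{OPT}$ to a fixed optimal sequence $\pi^*$.

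The deleted levels cut the remaining functions into blocks. Let $K_1<K_2<\cdots$ be the largest budgets of the nonempty blocks. A whole level separates consecutive blocks, so $K_{\ell-1}\le\varepsilon k_i$ for every $f_i$ in block $\ell$. Hence
$$s_\ell:=K_1+\dots+K_{\ell-1}\le2\varepsilon k_i .$$

Solve each block $\ell$ separately on the whole stream, with budgets $k_i-s_\ell$. These budgets are within a factor $2b^b$ of each other, so the block stores $O(K_\ell)$ items. The total is $O(k)$. By Lemma 4.6, the optimum of the block is at least $1-2\varepsilon$ times its contribution to $\pi^*$.

Concatenate the outputs in block order and delete repeated occurrences of items. For $f_i$ in block $\ell$, the first $k_i$ positions contain the first $k_i-s_\ell$ items of that block's output. The best of the $b$ sequences therefore has value at least $(1-\varepsilon)(1-2\varepsilon)\mathrm{OPT}/(2+\varepsilon)$. Each $f_i$ lies in at most $b$ blocks overall, which gives the query bound. Rescaling $\varepsilon$ completes the proof. ∎

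## 5 Selection with capacities

In this section we prove Theorem 4.5. We assume that $1/\varepsilon\ge4$ is an integer. Constants in error terms $O(\varepsilon)$ depend only on $p$.

### 5.1 Tools

We work with *copies* of elements, each with a positive weight $w$. An element and its copies are parallel in every matroid.

The first lemma says that streaming thresholds for matroids can also pay for a price $\lambda(h)$ on every accepted copy, at no cost in the ratio. This includes the copies that do not survive to the final solution.

**Lemma 5.1.** *There are an integer $q=q(p,\varepsilon)$, equal to 1 unless $p=1$, a number $\hat\rho\in[2,\rho_p+\varepsilon]$, and a polynomial-time rule with the following properties. As copies are inserted into an initially empty set $H$, the rule defines thresholds $\theta(e)\ge0$ and a set $D\subseteq H$ that is a disjoint union of $q$ independent sets.*

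*(a) At all times $\theta(e)\le\bar\theta_H(e)$, where $\bar\theta_Y(e)$ is defined for every set $Y$ of copies and is non-decreasing in $Y$.*

*(b) Suppose that every copy $h$ of an element $e$ satisfies $w(h)\ge\theta(e)+\lambda(h)$ when inserted, where $\lambda(h)\ge0$. Then for every independent set $O$ and every set $Z$ of further copies,*
$$\frac{w(H)+\lambda(H)}q+\sum_{o\in O}\bar\theta_{H\cup Z}(o)\le\hat\rho\,\frac{w(D)+w(Z)}q .$$

The second lemma finds a substitute for an optimal element.

**Lemma 5.2.** *For every $N$ there is a deterministic filter that selects at most $(p+1)^{pN}$ elements of a stream, each on arrival, with the following property. Let $o$ be in the stream, and let $Y\not\ni o$ be such that $|Y|<N$ and $Y+o$ is independent. Then some selected element arrives no later than $o$ and is spanned by $Y$ in none of the matroids.*

Both lemmas are proved in the appendix. We also use randomized matroid rounding [19]. It turns a point $x$ of a matroid polytope, in polynomial time, into a random independent set with marginals $x$ and pairwise non-positive correlations. For every submodular function, the expected value is at least that under independent sampling from $x$.

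### 5.2 The algorithm

Suppose for now that we know a number $\Gamma\ge\mathrm{OPT}$. Set
$$r=d/\varepsilon^3,\qquad B=r/\varepsilon,\qquad \kappa=\Gamma/\varepsilon^2,\qquad \xi=\varepsilon^2\Gamma/(qk).$$
Class $j$ is *large* if $b_j\ge B$, and *small* otherwise. We run the algorithm in parallel for every $N\in\{2dB\varepsilon^{-i}:0\le i<1/\varepsilon\}$, with
$$\delta=\frac{\varepsilon}{N+r^2},\qquad L=\begin{cases}2\varepsilon\Gamma/N&\text{if }p\ge1,\\ \infty&\text{if }p=0.\end{cases}$$

**States.** A *state* consists of a set $I$ of weighted elements, called *substitutes*, and a set $H$ of copies managed by the rule of Lemma 5.1. Its *gain* is $w(I)+w(H)/q$.

Each copy $h$ has a probability $x_h\le1/q$. The random set $X(I,H)$ consists of $I$ and the elements of the sampled copies, where each copy is sampled independently with its probability. An *estimate* for $e$ at this state is a number $\omega\ge0$ with
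$$\omega\le\mathbb E\,g(e\mid X(I,H))\le\omega+\xi. \tag{1}$$

For $p=0$ all probabilities will equal 1, and we compute $\omega$ exactly. Otherwise we sample. Marginal gains lie in $[0,\Gamma]$, so by Hoeffding's inequality $O((\Gamma/\xi)^2\log(i/\varepsilon))$ samples make the $i$-th estimate fail with probability at most $\varepsilon/(2i^2)$. Thus all estimates satisfy (1) with probability at least $1-\varepsilon$. The analysis fixes such an outcome.

**Prices.** The *load* $\mu_j$ is the number of class-$j$ copies in $H$, divided by $qb_j$. An *allowance* is a vector $a\in\{0,\frac1r,\dots,1\}^d$. It is a guess of how much of each capacity the optimum has used so far. The price of class $j$ is
$$\lambda_j=\frac{\kappa}{b_j}\Big(\mu_j+\frac1{qb_j}-a_j\Big)_+ .$$

**Algorithm 1.** Grow a tree whose nodes are states. The root is the empty state, born at time 0. A node of gain at least $\Gamma$ is a leaf. Every other node $u$ runs the following processes on the elements that arrive after its birth.

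1. **A probe for each allowance $a$.** The probe works on its own duplicate of the state $u$. When an element $e$ of a large class $j$ arrives, it repeats the following until $e$ is rejected or the gain reaches $\Gamma$.
   - Compute an estimate $\omega$ for $e$ at the current state, and let $w=\min\{\omega,L\}$.
   - If $w>\theta(e)+\lambda_j+\varepsilon\Gamma/k$, insert a copy $h$ of $e$ with $w(h)=w$, $x_h=w/(q\omega)$ and $\lambda(h)=\lambda_j$. Otherwise *reject* $e$.

   After this loop, if the gain is at least $\Gamma$ or exceeds that of $u$ by at least $\delta\Gamma$, the probe stops and its state becomes a child of $u$.

2. **If $|I|<N$, a scout for each class $j$ and each multiple $\sigma$ of $\varepsilon\Gamma/N$ in $[0,\Gamma]$.** The node computes one estimate $\omega_u(e)$, at its own state, for each arriving element. The scout passes the class-$j$ elements with $\omega_u(e)\ge\sigma$ to its own filter from Lemma 5.2. Each selected element $e$ immediately creates a child, obtained from $u$ by adding $e$ to $I$ with weight $\omega_u(e)$.

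At the end, round every node whose set $I$ is independent, as in Step 5 below, and return the best set found.

**Memory and time.** We have $N=O(d^2)$ and $1/\delta=O(d^2)$. The depth of the tree is at most $N+1/\delta+1$. A node has at most
$$(r+1)^d+d(N/\varepsilon+1)(p+1)^{pN}=2^{O(d^2)}$$
children, so there are $2^{O(d^4)}$ nodes and processes. Each copy adds more than $\varepsilon\Gamma/(qk)$ to the gain, so a state has at most $qk/\varepsilon+1$ copies. The bounds in Theorem 4.5 follow, whatever the value of $\Gamma$.

### 5.3 Proof of Theorem 4.5

**Step 1: splitting the optimum.** Order an optimal set $O$ as follows. First list its elements of small classes, of which there are fewer than $dB$. Then list the others greedily by largest marginal gain.

The position ranges $(N,N/\varepsilon]$ are disjoint for the $1/\varepsilon$ choices of $N$. Fix a choice for which the marginal gains in this range sum to at most $\varepsilon\Gamma$. Let $O_1$ be the first $N$ elements, $O_2$ the elements in the range, and $O_3$ the rest. The later sets may be empty.

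All elements of $O_3$ belong to large classes. If $O_3\ne\emptyset$, at least $N/(2\varepsilon)$ greedy choices precede it. Hence
$$g(O_2\mid O_1)\le\varepsilon\Gamma,\qquad g(o\mid O_1\cup O_2)\le L\quad(o\in O_3). \tag{2}$$

Split the class-$j$ elements of $O_3$, in arrival order, into *groups* of size $\lceil b_j/r\rceil$, the last possibly smaller. Each class has at most $r$ groups.

**Step 2: a walk down the tree.** The *deadline* of a group is the arrival time of its last element. The deadline of $o\in O_1$ is its arrival time minus $\frac12$. Start at the root with $a=0$, and process the deadlines in increasing order. The stage for deadline $T$ is as follows.

- While the probe with allowance $a$ at the current node creates a child by time $T$, move to that child.
- Let $u$ be the node reached, and let $Z_T$ be the set of copies that its probe with allowance $a$ has inserted by time $T$. Then $w(Z_T)/q<\delta\Gamma$.
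- If $T$ belongs to a group of class $j$, increase $a_j$ by $1/r$ and stay at $u$.
- If $T$ belongs to $o\in O_1$, move to a child that adds a substitute for $o$, as described next.

The walk ends *early* if it reaches a node of gain at least $\Gamma$.

We maintain that $I$ and the unprocessed elements of $O_1$ together form an independent set of size $|O_1|$. Let $Y$ be this set without $o$. The node $u$ was born before $o$ arrives. Take its scout for the class of $o$ with the largest $\sigma\le\omega_u(o)$. The filter of this scout receives $o$.

By Lemma 5.2, the filter selects an element $e$, no later than $o$, for which $Y+e$ is independent. We have $e\notin Y$, because $e$ arrives after the elements of $I$ and before the other unprocessed elements of $O_1$. Move to the child created by $e$. The invariant is preserved, and
$$w(e)\ge\omega_u(o)-\varepsilon\Gamma/N. \tag{3}$$

From now on, $I$, $H$ and $D$ refer to the last node of the walk. Put $Z=\bigcup_TZ_T$ and $P=\lambda(H)/q$. There are at most $N+dr$ stages, and a single insertion gains at most $\Gamma$. Therefore
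$$w(Z)/q\le\varepsilon\Gamma,\qquad P\le w(H)/q\le2\Gamma. \tag{4}$$

Suppose that the walk does not end early. After the stage with deadline $T'$, the current node was born by time $\lceil T'\rceil$. If the next deadline is $T$, the probes followed in that stage together see every element arriving in $(\lceil T'\rceil,T]$. The same holds for the first stage with $T'=0$.

Every $o\in O_3$ lies in one of these intervals. It is thus rejected during the corresponding stage, at a state contained in $(I,H\cup Z)$. Let $\lambda(o)$ be its price at that rejection. By (1), submodularity and Lemma 5.1(a),
$$\min\{\mathbb E\,g(o\mid X(I,H\cup Z)),\,L\}\le\bar\theta_{H\cup Z}(o)+\lambda(o)+\varepsilon\Gamma/k+\xi. \tag{5}$$

**Step 3: loads and prices.** Follow the potential
$$\Phi=\frac\kappa2\sum_j(\mu_j-a_j)_+^2$$
along the walk. It starts at 0. By convexity, inserting a copy $h$ raises it by at most $\lambda(h)/q$. Increasing an allowance cannot raise it. Hence $\Phi\le P\le2\Gamma$ at the end, which gives $\mu_j\le a_j+2\varepsilon$.

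If $O_3$ has $n_j$ elements of class $j$, then $a_j\le n_j/b_j+1/r$. Each substitute has the class of the element that it replaces. So, whether or not the walk ends early,
$$|\{e\in I:e\text{ has class }j\}|+\mu_jb_j\le(1+3\varepsilon)b_j. \tag{6}$$

Next we show that, if the walk does not end early,
$$\sum_{o\in O_3}\lambda(o)\le P+O(\varepsilon)\Gamma. \tag{7}$$

For a group $G$ of class $j$, let $z_G$ be the value of $(\mu_j-a_j)_+$ on the walk just before $a_j$ is increased for $G$. This increase lowers $\Phi$ by at least $\kappa z_G/r-\kappa/(2r^2)$. There are at most $dr$ groups, $\Phi\ge0$, and $d\kappa/r=\varepsilon\Gamma$. Thus
$$\sum_G\kappa z_G/r\le P+\varepsilon\Gamma/2. \tag{8}$$

Consider the rejection of $o\in G$ chosen in Step 2. From that stage until the deadline of $G$ is processed, $a_j$ is unchanged, and loads along the walk only grow. If the rejecting probe produced a node of the walk, then $(\mu_j-a_j)_+\le z_G$ at the rejection.

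Otherwise the probe had added a subset of some $Z_T$ to a node of the walk. These insertions raise $\frac\kappa2(\mu_j-a_j)_+^2$ by at most $w(Z_T)/q<\delta\Gamma$. In both cases, at the rejection,
$$(\mu_j-a_j)_+\le z_G+\sqrt{2\delta\Gamma/\kappa}\le z_G+1/r.$$

Since $b_j\ge r/\varepsilon$, we get $\lambda(o)\le\kappa(z_G+2/r)/b_j$ and $|G|\le(1+\varepsilon)b_j/r$. Summing over groups and using (8), the left side of (7) is at most $(1+\varepsilon)(P+\frac52\varepsilon\Gamma)$. Together with (4), this proves (7).

**Step 4: bounding the optimum.** We claim that
$$\mathrm{OPT}\le\hat\rho\,\big(w(I)+w(D)/q\big)+O(\varepsilon)\Gamma. \tag{9}$$
If the walk ends early, then $\mathrm{OPT}\le\Gamma\le w(I)+w(H)/q$. Lemma 5.1(b), applied with empty sets $O$ and $Z$, gives (9).

Otherwise let $X=X(I,H\cup Z)$. Add the members of $I\cup H$ in the order of the walk, and then the members of each $Z_T$ in order of insertion. Each member is preceded by the whole state at which it was estimated. By (1), it raises the expected value by at most its contribution to the gain plus $\xi$. There are at most $k+2qk/\varepsilon$ members, so (4) yields
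$$\mathbb E\,g(X)\le w(I)+w(H)/q+O(\varepsilon)\Gamma.$$
By (1) and (3), $\mathbb E\,g(O_1\mid X)\le w(I)+O(\varepsilon)\Gamma$. Using (2), and then (5) and (7),
$$
\begin{aligned}
\mathrm{OPT}&\le\mathbb E\,g(X)+\mathbb E\,g(O_1\mid X)+g(O_2\mid O_1)+\sum_{o\in O_3}\min\{\mathbb E\,g(o\mid X),L\}\\
&\le2w(I)+\frac{w(H)}q+P+\sum_{o\in O_3}\bar\theta_{H\cup Z}(o)+O(\varepsilon)\Gamma .
\end{aligned}
$$
Now (9) follows from Lemma 5.1(b), (4) and $\hat\rho\ge2$.

**Step 5: rounding.** By matroid augmentation, we can delete at most $p|I|$ copies from each of the $q$ parts of $D$ so that its union with $I$ is independent. Let $D'$ be what remains of $D$. Nothing is deleted when $p=0$. Otherwise each copy weighs at most $L$, so
$$w(D')/q\ge w(D)/q-2p\varepsilon\Gamma.$$

Add the members of $I\cup D'$ in the order of the walk. Each is preceded by a subset of the state at which it was estimated. By (1),
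$$\mathbb E\,g(X(I,D'))\ge w(I)+w(D')/q. \tag{10}$$

If $p\ne1$, then $q=1$ and $S=X(I,D')$ is independent. If $p=1$, then $(x_h)_{h\in D'}$ is dominated by the average of $q$ independent sets of the matroid contracted by $I$. We round this vector by [19] and add $I$, which gives an independent set $S$. In both cases $\mathbb E\,g(S)$ is at least the right side of (10).

Let $C_j$ be the number of class-$j$ copies chosen. It is zero for small classes. For large classes, $\operatorname{Var}C_j\le\mathbb EC_j\le\mu_jb_j\le2b_j$. Hence $Q=\max_j(C_j-\mathbb EC_j)_+/b_j$ satisfies
$$\mathbb EQ\le\sqrt{2d/B}\le\varepsilon.$$
By (6), $S$ has at most $(1+3\varepsilon+Q)b_j$ elements of each class $j$.

Assign gains to $S$ as in (F), and keep the $b_j$ elements of largest gain in each overfull class $j$. The resulting set $S'$ is feasible, and
$$g(S)\le(1+3\varepsilon+Q)\,g(S')\le g(S')+(3\varepsilon+Q)\Gamma .$$
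Combining this with (9) and (10), and allowing for failed estimates,
$$\mathbb E\,g(S')\ge\mathrm{OPT}/\hat\rho-O(\varepsilon)\Gamma. \tag{11}$$

**Step 6: guessing $\Gamma$.** The capacities form a partition matroid. We can therefore run the deterministic algorithm of [4] alongside ours. It stores $O(k)$ elements and holds a $\beta$-approximation for every prefix of the stream, where $\beta=4(p+1)$.

Let $v_t$ be the best value it has reached after element $t$. Pass that element to one instance of Algorithm 1 for each power of two $\Gamma\in[v_t,2\beta^2v_t/\varepsilon]$. Instances are started and discarded as this interval moves, and only $O(1)$ are alive at a time.

Let $v$ be the final value of $v_t$. We may assume $v>0$. The instance with $\Gamma\in[\beta v,2\beta v)$ is alive at the end, and $\mathrm{OPT}\le\Gamma\le2\beta\,\mathrm{OPT}$. If it started at time $t$, the elements it missed have optimum at most
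$$\beta v_{t-1}\le\varepsilon\Gamma/(2\beta)\le\varepsilon\,\mathrm{OPT}.$$
The elements it saw therefore have optimum at least $(1-\varepsilon)\mathrm{OPT}$. By (11), its output has expected value at least $(1/\hat\rho-O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ proves the theorem. ∎

## 6 Conclusions

We determined the one-pass approximability of MSR with prefix budgets: the optimal ratio is 2, and linear memory suffices to approach it. Under matroid constraints, pricing the positions removes the cost of the extra matroid in the reduction of [1].

The results have three limitations. First, the constants grow very quickly with $1/\varepsilon$, so we make no claim of practical efficiency. Second, with a matroid and widely spread budgets our memory is quasi-polynomial, and we do not know whether linear memory suffices. Third, Theorem 4.1 needs prefix budgets. Appendix A.3 shows that extending it to arbitrary position sets would beat the ratio $\rho$ for partition matroids with polynomial memory.

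## A Appendix

### A.1 Proof of Lemma 5.1

For $p=0$, take $\theta=\bar\theta=0$, $D=H$ and $\hat\rho=2$. The claim follows from $\lambda(H)\le w(H)$.

For the other cases, consider a matroid with rank function $\mathrm{rk}$, and a set $Y$ of copies. Let $Y_{\ge y}$ be the copies of weight at least $y$. The maximum weight of an independent subset of $Y$ is
$$W(Y)=\int_0^\infty\mathrm{rk}(Y_{\ge y})\,dy.$$
Let $\tau^Y(e)$ be the largest $y$ for which $Y_{\ge y}$ spans a new copy of $e$, or 0 if there is none. It is non-decreasing in $Y$. The integral formula gives two facts:

- Inserting a copy of $e$ of weight $w$ raises $W(Y)$ by $w-\min\{w,\tau^Y(e)\}$.
- If $O$ is independent, then $\sum_{o\in O}\tau^Y(o)\le W(Y)$.

**The case $p\ge2$.** Use a subscript $i$ for the $i$-th matroid. Whenever a new copy of $e$ closes a circuit with $D$ in matroid $i$, let $c_i$ be a lightest member of $D$ on that circuit. Put
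$$\theta(e)=2\sum_iw(c_i),\qquad \bar\theta_Y(e)=2\sum_i\tau_i^Y(e).$$
Property (a) is immediate. On insertion, the new copy enters $D$ and all the $c_i$ leave it.

Let $E=w(H)-w(D)$. Summing the insertion conditions gives $w(H)\ge2E+\lambda(H)$, that is, $E+\lambda(H)\le w(D)$.

Fix $i$, and delete from $H$, in chronological order, the copies that left $D$ as $c_i$. At its deletion, each is a lightest member of a circuit that is still intact, so $W_i$ does not change. Every copy of $H\setminus D$ is deleted for at least one $i$. Hence $\sum_iW_i(H)\le p\,w(H)-E$.

Since $W_i(H\cup Z)\le W_i(H)+w(Z)$, the left side of (b) is at most
$$(2p+1)w(D)+(2p-1)E+\lambda(H)+2p\,w(Z)\le4p\,\big(w(D)+w(Z)\big).$$

**The case $p=1$.** For $q\ge2$, let $\alpha$ be the positive root of $(1+\alpha/q)^q=\alpha+2$. Then $\alpha\ge\rho-2>1$, and $\alpha\to\rho-2$ as $q\to\infty$. Choose $q$ so that $\hat\rho:=\alpha+2\le\rho+\varepsilon$.

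Use a subscript $\ell$ for the $\ell$-fold union of the matroid on the copies, with $\mathrm{rk}_0=0$ and $W_0=0$. Let $D$ attain $W_q(H)$. With $\varphi_\ell=\frac1q(1+\alpha/q)^{\ell-1}$, define
$$\bar\theta_Y(e)=\sum_{\ell=1}^q\varphi_\ell\,\tau^Y_\ell(e),\qquad \Theta(Y)=\sum_{\ell=1}^q\varphi_\ell\big(W_\ell(Y)-W_{\ell-1}(Y)\big),$$
and let $\theta=\bar\theta_H$. These quantities can be computed by matroid partitioning, and (a) holds. Property (b) is the sum of the following three inequalities.

*(i) $\sum_{o\in O}\bar\theta_Y(o)\le\Theta(Y)$, for $Y=H\cup Z$.* Fix $\ell$ and $y$, and put $A=Y_{\ge y}$. Take one new copy of each $o\in O$, and let $O'$ consist of those spanned by $A$ in the $\ell$-fold union. By the matroid union theorem, some $F\subseteq A\cup O'$ satisfies
$$\mathrm{rk}_\ell(A)=\mathrm{rk}_\ell(A\cup O')=\ell\,\mathrm{rk}(F)+|A\setminus F|+|O'\setminus F|.$$
On the other hand, $\mathrm{rk}_s(A)\le s\,\mathrm{rk}(F)+|A\setminus F|$ for every $s\ge0$. Taking $s=\ell$ shows that $O'\subseteq F$. Taking $s=\ell-1$ then gives
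$$\mathrm{rk}_\ell(A)-\mathrm{rk}_{\ell-1}(A)\ge\mathrm{rk}(F)\ge|O'|.$$
Integrate over $y$, multiply by $\varphi_\ell$, and sum over $\ell$.

*(ii) $\Theta(H\cup Z)\le\Theta(H)+\hat\rho\,w(Z)/q$.* We have $\Theta=\varphi_qW_q-\sum_{\ell<q}(\varphi_{\ell+1}-\varphi_\ell)W_\ell$. Adding $Z$ raises each $W_\ell$ by an amount between 0 and $w(Z)$, and $\varphi_q\le\hat\rho/q$.

*(iii) $(w(H)+\lambda(H))/q+\Theta(H)\le\hat\rho\,w(D)/q$.* Consider the insertion of a copy of $e$ with weight $w$, price $\lambda$ and threshold $\theta$. Put $t_0=w$ and $t_\ell=\min\{w,\tau^H_\ell(e)\}$, so that $W_\ell$ grows by $w-t_\ell$. We have $q(\varphi_{\ell+1}-\varphi_\ell)=\alpha\varphi_\ell$ and $q\varphi_{q+1}=\hat\rho$. The increase $\Delta\Theta$ therefore satisfies
$$q\,\Delta\Theta=q\sum_{\ell=1}^q\varphi_\ell(t_{\ell-1}-t_\ell)=w+\alpha\sum_{\ell=1}^q\varphi_\ell t_\ell-\hat\rho\,t_q\le w+\alpha\theta-\hat\rho\,t_q .$$
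Because $\alpha>1$, we have $\lambda+\alpha\theta\le\alpha(\lambda+\theta)\le\alpha w$. Hence $w+\lambda+q\,\Delta\Theta\le\hat\rho\,(w-t_q)$. The right side is $\hat\rho$ times the increase of $W_q$, and summing over all insertions proves (iii). ∎

### A.2 Proof of Lemma 5.2

The filter maintains a tree of cells. Each cell holds a tuple $(J_1,\dots,J_p)$ of sets, all empty at the root. A cell selects the first element $e$ that arrives after its creation and, for every $i$, is not spanned by $J_i$ in matroid $i$. If its depth is less than $pN$, it then creates $p$ children, where the $i$-th adds $e$ to $J_i$. There are at most $(p+1)^{pN}$ cells, and each $J_i$ is independent in matroid $i$.

Call a cell *good* if it is created before $o$ arrives and, for every $i$, the set $Y$ spans $J_i$ in matroid $i$. The root is good, and a good cell has depth at most $p|Y|$.

Take a deepest good cell. Since $Y$ spans $o$ in no matroid, this cell selects some element $e$ no later than $o$. If $Y$ spanned $e$ in matroid $i$, then $e\ne o$, and the $i$-th child would be a deeper good cell. So $Y$ spans $e$ in no matroid. ∎

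### A.3 Arbitrary position sets

**Proposition A.1.** *Suppose that MSR-I without matroids, but with arbitrary position sets, has a one-pass $c$-approximation storing $\mathrm{poly}(k)$ items. Then, for every $\varepsilon>0$, submodular maximization under a partition matroid with $s$ parts of capacity one has a one-pass algorithm that stores $\mathrm{poly}(s/\varepsilon)$ elements and obtains expected value at least $(1/c-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $f$ be the objective. Take a finite field $\mathbb F$ with $s/\varepsilon\le|\mathbb F|\le2s/\varepsilon$, and name the parts by distinct elements of $\mathbb F$. The positions are the points $(j,y)$, where $j$ is a part and $y\in\mathbb F$. An element $v$ of part $j$ produces an item $(v,y)$ for each $y$, whose *home* is the position $(j,y)$.

Each of the $|\mathbb F|^2$ non-vertical lines defines a demand. It reads the positions on the line, and applies $f$ to the elements of those items whose homes also lie on the line. Placing all items of an optimal set at home gives value $|\mathbb F|^2\,\mathrm{OPT}$.

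In any sequence, the items that are at home on a given line yield a feasible set. An item away from home counts for at most one line, since two points determine a line, and it adds at most $\mathrm{OPT}$ there. All such items together add at most $s|\mathbb F|\,\mathrm{OPT}\le\varepsilon|\mathbb F|^2\,\mathrm{OPT}$. Returning the best of the $|\mathbb F|^2$ feasible sets proves the claim. ∎
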